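# Neurons Do Not Decouple Near Small Initializations and Saddles in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer ReLU network is initialized at a small scale $\delta$, its neurons interact only through a term of relative size $\delta^2$. It is therefore commonly assumed that, as $\delta\to0$, each neuron chooses a Karush-Kuhn-Tucker (KKT) point of the neural correlation function on its own. This paper shows that the assumption fails on open sets of datasets and initializations, even where gradient flow has a unique solution. A neuron whose output weight changes sign can land exactly on the boundary between two basins. Its limit is then decided by the sign of an explicit integral to which every neuron contributes. As a result, the limit can be an arbitrary Boolean function of which other neurons are present, and a neuron whose weights stay $O(\delta)$ forever can decide whether training reaches zero loss. For high-dimensional Gaussian inputs and Gaussian initialization, a positive fraction of the neurons of a wide network align differently than they would alone. A similar selection rule is proved near saddle points.

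## 1 Introduction

The scale of initialization strongly affects what a neural network learns. At large scale, training is nearly linear and is described by the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). At small scale, training begins with a phase in which the loss hardly moves while the neurons turn towards a few directions determined by the data. This phase was identified by Maennel et al. (2018) and is the first step in many analyses of full training trajectories (Lyu et al., 2021; Boursier et al., 2022; Min et al., 2024). General treatments were given by Kumar & Haupt (2024; 2025) and Boursier & Flammarion (2025).

The usual explanation is that neurons communicate only through the residual. Near the origin the residual is almost constant, so each neuron climbs its own correlation with the labels. The same picture near saddle points is the basis of the Alternating Gradient Flows framework of Kunin et al. (2025), in which small neurons evolve independently. It also underlies recent proofs of feature learning (Abedsoltan et al., 2026).

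Kumar & Haupt (2024) make this picture precise through the *neural correlation function* (NCF). Suppose the gradient flow of the NCF has a unique solution from the given initialization, which they call *non-branching*. Their results then imply that the limit of a neuron depends only on the data and on its own initial weights, and is the same for square and logistic loss. Without uniqueness, they show only that training stays close to *some* solution of the NCF flow. This suggests a question: **for almost every initialization, does a neuron reach the same KKT point inside a network as it would if trained alone?**

## 2 Our Contributions

We show that the answer is no, and we find the quantity that decides the outcome.

The phenomenon occurs on an open set of *echo initializations*. From such a point, a neuron first moves against the correlation gradient and slides along an activation boundary into a corner. It leaves the corner, its output weight changes sign, and it retraces its path to the same corner, where the NCF flow branches. The training flow misses the corner by a relative distance of order $\delta^2$, and the side on which it misses determines the branch. Theorem 5.1 computes that side as the sign of a sum with one term per neuron. It has the following consequences.

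- Square and logistic loss can send the same neuron to different KKT points of the same NCF (Corollary 5.2.1).
- The KKT point reached by one neuron can be any prescribed Boolean function of which other neurons are present (Theorem 5.3).
- A neuron whose output is $O(\delta^2)$ for all time can change the final loss from about $1/2$ to $0$ (Theorem 5.4).
- For high-dimensional Gaussian inputs and Gaussian initialization, a positive fraction of neurons is redirected by the rest of the network (Theorem 5.5).

The first three hold on open sets of datasets and initializations. Our last result (Theorem 5.6) shows that, near a saddle point, the limit of a small neuron can depend on the direction of the vanishing perturbation of the *large* weights.

The closest work is Kumar & Haupt (2024), whose framework we use. They ask whether almost all initializations are non-branching. Echo initializations are branching, so the answer is negative for the datasets considered here. Non-uniqueness of ReLU gradient flow at activation boundaries has been discussed by E & Wojtowytsch (2020), Lyu et al. (2021), Min et al. (2024) and Boursier & Flammarion (2025). Our results concern a different issue. In Theorem 5.3 the training flow is unique and has a limit as $\delta\to0$, but that limit is coupled. Li et al. (2026) study the sensitivity of ReLU training at separated transversal crossings, where a small perturbation has a small effect. Here two crossings coincide and the effect is of order one.

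We use the theory of sliding motion of Filippov (1988). Measuring the displacement from a separatrix by a first-order integral is an idea of Melnikov (1963). Other effects of unbalanced initialization are studied by Kunin et al. (2024).

## 3 Preliminaries

The inputs are the columns of $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the labels are $y\in\mathbb R^n$, and $K=X^\top X$. Norms are Euclidean or spectral, and $\sigma(t)=\max(t,0)$. A neuron is a pair $w=(v,u)\in\mathbb R\times\mathbb R^d$. Its preactivations are $\xi_i=x_i^\top u$ and its output vector is $h(w)=v\,\sigma(X^\top u)$.

For a continuous function $r(t)\in\mathbb R^n$, we say that an absolutely continuous curve $w(t)$ is *driven by* $r$ if, for a.e. $t$,

$$
\dot v=\sum_i r_i\sigma(\xi_i),\qquad \dot u=vV,\qquad V=\sum_i r_is_ix_i,\quad s_i\in\partial\sigma(\xi_i).\tag{1}
$$

Here $\partial\sigma(0)=[0,1]$. Equation (1) is invariant under positive scaling of $w$. We use three standard facts.

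**(F1)** The quantity $v^2-\|u\|^2$ is constant (Du et al., 2018), and $\|\dot w\|\le C\|r\|\|w\|$ with $C$ depending only on $X$.

**(F2)** An absolutely continuous function has derivative zero a.e. on its zero set. Consequently $\frac{d}{dt}\sigma(\xi_i)=s_i\dot\xi_i$ a.e., and

$$
\frac{d}{dt}h(w)=\Theta r,\qquad \Theta=\sigma(\xi)\sigma(\xi)^\top+v^2\operatorname{diag}(s)K\operatorname{diag}(s).\tag{2}
$$

**(F3)** Suppose $w^j$ is driven by $r^j$ from a fixed initial point, and $r^j$ converges uniformly on $[0,T]$ to a constant $z$. Then a subsequence of $w^j$ converges uniformly to a curve driven by $z$ (Filippov, 1988, Section 8; see also the proof of Lemma C.1 in Kumar & Haupt, 2024).

## 4 Problem Setup

We train $H$ neurons on the loss $L=\sum_i\ell(f_i,y_i)$, where $f=\sum_kh(w_k)$ and $\ell$ is twice continuously differentiable in its first argument. A *training solution* starts at $\delta$ times a fixed initialization, and all its neurons are driven by $r_i=-\ell'(f_i,y_i)$.

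By the chain rule, every Clarke gradient flow of $L$ is a training solution. For linearly independent inputs the two notions coincide, because every activation pattern compatible with the nonzero preactivations occurs arbitrarily nearby. All our examples have linearly independent inputs.

Define

$$
z_i=-\ell'(0,y_i),\qquad c_i=\ell''(0,y_i),\qquad G(u)=\sum_iz_i\sigma(x_i^\top u).
$$

The NCF of one neuron is $vG(u)$. An *NCF solution* is a curve driven by the constant $z$, and "KKT point" refers to maximizing the NCF on the unit sphere.

By (F1) and Grönwall's inequality, the rescaled neurons $w_k/\delta$ are bounded on any fixed interval $[0,T]$ as $\delta\to0$. They are driven by

$$
r_i=z_i-\delta^2\Big(c_i\sum_kh_i(w_k/\delta)+o(1)\Big).\tag{3}
$$

**Definition 4.1.** Neuron $k$ *follows* a curve on $[0,T]$ if $w_k(t)/\delta$ converges to it as $\delta\to0$, uniformly over $t\in[0,T]$ and over all training solutions. It *aligns with* $\hat w$ if it follows, on every bounded interval, an NCF solution whose direction converges to $\hat w$.

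This is the order of limits used by Kumar & Haupt (2024). By (F3), a neuron follows its NCF solution on any interval where that solution is unique.

For $S\subseteq[n]$, let $C_S$ be the open cone on which $\xi_i>0$ for $i\in S$ and $\xi_i<0$ otherwise. Let $D_S=\sum_{i\in S}z_ix_i$, and call $S$ *stable* if $D_S\in C_S$.

Suppose $S$ is stable and an NCF solution starts with $u\in C_S$, $v>0$ and $G(u)>0$. Then $u$ moves along $D_S$, never leaves $C_S$, and $\ddot v=\|D_S\|^2v$. The solution is unique and, by (F1), converges in direction to the KKT point

$$
\hat w_S=\tfrac1{\sqrt2}\big(1,\;D_S/\|D_S\|\big).\tag{4}
$$

We now describe the geometry behind our results. We abbreviate $R\cup\{a\}$ to $Ra$, and similarly for $Rb$ and $Rab$.

**Definition 4.2.** A set $R\subset[n]$ and distinct indices $a,b\notin R$ form a *fork* if

$$
x_b^\top D_S>0\ \ (S=R,Ra,Rb,Rab),\qquad x_a^\top D_S>0\ \ (S=R,Ra,Rab),\qquad x_a^\top D_{Rb}<0 .
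$$

Let $\Omega$ be the open set on which $G>0$, $\xi_i>0$ for $i\in R$, and $\xi_i<0$ for $i\notin Rab$. A *corner* is a point $q\in\Omega$ with $x_a^\top q=x_b^\top q=0$.

Thus, for $v>0$, a neuron crosses the hyperplane $\xi_a=0$ while $b$ is inactive, but is repelled from it on both sides once $b$ is active. Let $E$ be the orthogonal projection of $D_{Rb}$ onto $x_a^\perp$. It lies on the segment from $D_{Rb}$ to $D_{Rab}$, so $x_b^\top E>0$.

**Definition 4.3.** A neuron $(v_0,u_0)$ is an *echo initialization* if there are a corner $q$ and $\alpha,\beta,\gamma>0$ such that the polygonal path with successive vertices

$$
u_0=q+\alpha E+\beta D_{Rb},\qquad q+\alpha E,\qquad q,\qquad u_*=q-\gamma D_R
$$

lies in $\Omega$, and $v_0=-\sqrt{\|u_0\|^2-\|u_*\|^2}$.

**Lemma 4.1.** *Let $w_0$ be an echo initialization. There are times $0<t_1<t_2<t_3$ with the following properties.*

1. *The NCF solution from $w_0$ is unique on $[0,t_2]$. It traverses the path, passes $q$ at $t_1$, reaches $u_*$ at $t_*=(t_1+t_2)/2$, and returns to $q$ at $t_2$. On $[t_1,t_2]$, $v$ is increasing and odd about $t_*$.*
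2. *Every NCF solution from $w_0$ has $u\in\Omega$ on $[0,t_3]$. Two such solutions, $w^+$ and $w^-$, leave $q$ at time $t_2$ along $D_{Rab}$ and $D_{Rb}$ respectively.*
3. *Being an echo initialization is an open condition on $(X,z,w_0)$. The times $t_1,t_2$ and the curves $w^\pm$ depend continuously on these data. For a fixed corner, all small $\alpha,\beta,\gamma$ are admissible, and as they tend to zero, $w_0\to(0,q)$ and $t_2\to0$.*

The proof is in Appendix A.

## 5 Main Results

### 5.1 Branch Selection Near Initialization

For a fork, define $\nu\in\mathbb R^d$ and $p\in\mathbb R^n$ by

$$
\nu=\frac{x_a}{x_a^\top D_R}-\frac{x_b}{x_b^\top D_R},\qquad p_i=\begin{cases}\nu^\top x_i,&i\in R,\\0,&i\notin R.\end{cases}
$$

Note that $p^\top z=\nu^\top D_R=0$.

**Theorem 5.1.** *Suppose neuron $1$ has an echo initialization, and each neuron $k$ follows a curve $\bar w_k=(\bar v_k,\bar u_k)$ on $[0,t_2]$. Define the* vote *of neuron $k$ by*

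$$
\mu_k=-\int_{t_1}^{t_2}\bar v_1(t)\sum_ip_ic_i\,h_i(\bar w_k(t))\,dt .
$$

*If $\sum_{k=1}^H\mu_k>0$, then neuron $1$ follows $w^+$ on $[0,t_3]$. If $\sum_{k=1}^H\mu_k<0$, it follows $w^-$. If $Rab$ and $Rb$ are stable, it aligns with $\hat w_{Rab}$ and $\hat w_{Rb}$ respectively.*

The votes do not depend on $\delta$, so shrinking the initialization does not weaken the influence of the other neurons. The votes also involve the curvatures $c_i$, which the NCF does not contain.

It is often convenient to integrate by parts. The function $\omega(t)=-\int_{t_1}^t\bar v_1$ is positive on $(t_1,t_2)$ and vanishes at both ends. Hence

$$
\mu_k=-\int_{t_1}^{t_2}\omega(t)\,\frac{d}{dt}\sum_ip_ic_i\,h_i(\bar w_k(t))\,dt.\tag{5}
$$

#### 5.1.1 Proof Sketch of Theorem 5.1

The complete proof is in Appendix B. The theorem follows from (3) and the next lemma, which we also use near saddle points.

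**Lemma 5.2.** *Let $w^j$ start at an echo initialization and be driven on $[0,t_3]$ by $r^j=z-\epsilon_je^j$. Here $0<\epsilon_j\to0$, and the $e^j$ are continuous and uniformly bounded. With $v$ the output weight of the NCF solution, put*

$$
M_j=-\int_{t_1}^{t_2}v\,p^\top e^j\,dt .
$$

*If $\liminf M_j>0$, then $w^j\to w^+$ uniformly on $[0,t_3]$. If $\limsup M_j<0$, then $w^j\to w^-$.*

*For large $j$, the curve $u^j$ first moves in $C_{Rb}$. It then slides on $\xi_a=0$, with $V$ equal to the projection of $\sum_{i\in Rb}r^j_ix_i$ onto $x_a^\perp$, and then moves in $C_R$. Finally it passes through $C_{Ra}$ into $C_{Rab}$ in the first case, and directly into $C_{Rb}$ in the second.*

While $v<0$, the repelling hyperplane attracts, and it does so in finite time. The perturbed neuron therefore satisfies $\xi_a=\xi_b=0$ *exactly* at a time near $t_1$, whatever error it accumulated earlier. Inside $C_R$, the quantity $\nu^\top u$ is conserved by the NCF flow, and its sign says which of the two hyperplanes is hit first on the way back. Under the perturbation it changes from $0$ to $\epsilon_j(M_j+o(1))$. If $a$ is hit first, the neuron activates both inputs. If $b$ is hit first, the neuron is pushed away from $a$.

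#### 5.1.2 A Four-Point Example and a Corollary for the Choice of Loss

Let $\kappa=10^{-3}$. Take four inputs in $\mathbb R^4$, indexed by $(1,2,a,b)$, with all labels equal to $1$ and

$$
K=I+\kappa\begin{bmatrix}0&0&1&3\\0&0&0&3\\1&0&0&-2\\3&3&-2&0\end{bmatrix}.\tag{6}
$$

With $R=\{1,2\}$, the vectors $X^\top D_S$ are as follows. The last column is used in Section 5.3.

| $S$ | $z=(1,1,1,1)$ | $z=(1,0,1,1)$ |
|---|---|---|
| $R$ | $(1,\,1,\,\kappa,\,6\kappa)$ | $(1,\,0,\,\kappa,\,3\kappa)$ |
| $Ra$ | $(1+\kappa,\,1,\,1+\kappa,\,4\kappa)$ | $(1+\kappa,\,0,\,1+\kappa,\,\kappa)$ |
| $Rb$ | $(1+3\kappa,\,1+3\kappa,\,-\kappa,\,1+6\kappa)$ | $(1+3\kappa,\,3\kappa,\,-\kappa,\,1+3\kappa)$ |
| $Rab$ | $(1+4\kappa,\,1+3\kappa,\,1-\kappa,\,1+4\kappa)$ | $(1+4\kappa,\,3\kappa,\,1-\kappa,\,1+\kappa)$ |

In both columns $(R,a,b)$ is a fork, and $Rb$ and $Rab$ are stable. In the first column $p=(\frac12,-\frac12,0,0)$, and $D_{Rb}$ and $D_{Rab}$ are about $30^\circ$ apart. In the second, $p=(0,-1,0,0)$.

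Square loss $\frac12(f-y)^2$ has $z=y$ and $c_i=1$. Logistic loss $\ln(1+e^{-fy})$ has $z=y/2$ and $c_i=y_i^2/4$. Their NCF flows agree up to a rescaling of time, but their votes can have different signs when the labels have unequal magnitudes.

**Corollary 5.2.1.** *On a nonempty open set of four-point datasets and initializations, a single neuron aligns with $\hat w_{Rab}$ under square loss and with $\hat w_{Rb}$ under logistic loss.*

### 5.2 Interaction Between Neurons

We next show that the dependence on other neurons can be arbitrary. The proofs for this section are in Appendix C.

**Theorem 5.3.** *Let $F:\{0,1\}^m\to\{0,1\}$ be computed by a circuit of $N$ linear threshold gates. There are a nonempty open set of datasets with $n=d=4N$, and nonempty open sets $U_1,\dots,U_{m+N}\subset\mathbb R^{d+1}$, with the following property.*

*Each of these datasets has two distinct KKT points $\hat w^{(0)},\hat w^{(1)}$. Initialize neuron $k$ anywhere in $U_k$, choose $g\in\{0,1\}^m$, delete each neuron $k\le m$ with $g_k=0$, and train with square loss. Then neuron $m+N$ aligns with $\hat w^{(F(g))}$. Moreover, for every $T$, the training solution is unique on $[0,T]$ once $\delta$ is small enough.*

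Every Boolean function has such a circuit. Already for $m=1$, the theorem shows that no rule which evolves small neurons independently can agree almost everywhere with the vanishing-initialization limit of gradient flow. This holds whichever subgradients the rule selects.

The effect can persist to the end of training.

**Theorem 5.4.** *Consider square loss. There are nonempty open sets of four-point datasets and of two-neuron initializations such that, for each choice from these sets and all small $\delta$, every training solution satisfies the following.*

1. *If neuron $1$ is trained alone, then $L(t)\to y_a^2/2>0$ as $t\to\infty$.*
2. *If both neurons are trained, then $L(t)\to0$, although $\sup_{t\ge0}\|w_2(t)\|\le C\delta$ with $C$ independent of $\delta$.*

Deleting neuron $2$ after training changes the outputs by $O(\delta^2)$. Deleting it before training changes them by order one.

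The datasets above were constructed by hand. Our next result shows that the phenomenon also occurs for typical data in high dimension.

**Theorem 5.5.** *Let the inputs be i.i.d. $N(0,I_d)$, let $y\in\{\pm1\}^n$ be any fixed labels, and use square or logistic loss. Initialize the neurons independently with $u\sim N(0,I_d)$ and, independently, $v\sim N(0,\varsigma^2)$, where $\varsigma>0$.*

*If $n\to\infty$ and $d/n^3\to\infty$, then with probability tending to one the dataset has the following property. There is $c_0>0$, depending on the dataset and $\varsigma$, such that with probability tending to one as $H\to\infty$, at least $c_0H$ neurons align with one KKT point when trained alone and with a different KKT point when trained in the network.*

In the proof, the branch taken by these neurons is determined by the sign of $p^\top\bar\Theta y$, where $\bar\Theta$ is the expectation of the matrix in (2). This is the infinite-width NTK, which here selects a feature in the limit of vanishing initialization.

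### 5.3 Branch Selection Near Saddle Points

We now consider square loss near saddle points of the type studied by Kumar & Haupt (2024, Section 5.2). Split the neurons into large weights $w_n$ and small weights $w_z$. Let $(\bar w_n,0)$ be a stationary point at which no preactivation of $\bar w_n$ vanishes. In this section $z$ denotes the residual at that point. Let $J$ be the Jacobian of the output of the large neurons at $\bar w_n$, and let $Q$ be the Hessian of $L(\cdot,0)$ there.

**Theorem 5.6.** *Initialize at $(\bar w_n+\delta\zeta_n,\delta\zeta_z)$. Suppose one neuron of $\zeta_z$ is an echo initialization for the residual $z$, and let $v(t)$ be the output weight of its NCF solution. Define the linear functional*

$$
\mu(\zeta_n)=-\int_{t_1}^{t_2}v(t)\,p^\top Je^{-Qt}\zeta_n\,dt .
$$

*This neuron follows $w^+$ on $[0,t_3]$ if $\mu(\zeta_n)>0$, and $w^-$ if $\mu(\zeta_n)<0$.*

*Every dataset sufficiently close to (6) has such a saddle point and a fork for which $\mu\not\equiv0$ at every echo initialization, and for which $w^+$ and $w^-$ converge in direction to different KKT points.*

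In that example, a Gaussian perturbation of the large weights sends the small neuron to each KKT point with probability $1/2$, even though the small neuron's own initialization is fixed. The proof is in Appendix D.

### 5.4 Balanced Initializations and Discrete Time

An echo requires $|v_0|<\|u_0\|$, so our results do not conflict with analyses that assume $|v_0|\ge\|u_0\|$. They also concern gradient flow only. The selecting displacement has relative size $\delta^2$ near the origin, and the discretization error of a fixed step size can exceed it. Finally, we give no quantitative lower bound on $c_0$, and we do not classify all branching initializations.

## 6 Conclusions and Future Directions

For two-layer ReLU networks, the NCF describes the directions available to a small neuron, but on open sets it does not determine which one is reached. At echo initializations the choice is made by a vote of all the neurons. This vote survives the limit $\delta\to0$ and can decide the outcome of training.

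It would be useful to know how large a fraction of neurons is affected, and whether Theorem 5.5 extends to $n\gg d$. Another direction is to find the corresponding selection rule when the step size and the initialization scale vanish together.

## Appendix A: Proof of Lemma 4.1

We first record the sign rules of a fork. If $r=z$ and $u\in\Omega$, the vector $V$ in (1) is a convex combination of those among $D_R,D_{Ra},D_{Rb},D_{Rab}$ that are compatible with the signs of $\xi_a$ and $\xi_b$. Hence there is $\lambda>0$ such that, for all $r$ near $z$ and all $u\in\Omega$,

$$
\begin{aligned}
&\text{(i)}&& x_b^\top V\ge\lambda;\\
&\text{(ii)}&& x_a^\top V\ge\lambda&&\text{if }\xi_b<0\text{ or }\xi_a>0;\\
&\text{(iii)}&& x_a^\top V\le-\lambda&&\text{if }\xi_b>0\text{ and }\xi_a<0.
\end{aligned}
$$

While $v<0$, these rules have three consequences.

- **(A1)** $\xi_b$ is strictly decreasing.
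- **(A2)** While $\xi_b>0$, we have $\frac{d}{dt}|\xi_a|\le-\lambda|v|$ whenever $\xi_a\ne0$. So once $\xi_a$ vanishes, it stays zero. Then $x_a^\top V=0$ a.e., and $V$ is the projection of $\sum_{i\in Rb}r_ix_i$ onto $x_a^\perp$.
- **(A3)** While $\xi_b<0$, $\xi_a$ is strictly decreasing.

*Part 1.* Take $r=z$. The three segments of the path have directions $-V$ with $V=D_{Rb},E,D_R$, and on each of them $V^\top u=G(u)>0$. So $\|u\|$ decreases strictly along the path. By (F1), $v^2=\|u\|^2-\|u_*\|^2$, and $v$ cannot vanish on the path before $u_*$.

Rules (A1)–(A3) therefore force $u$ to traverse the first two segments and to enter $C_R$ from $q$, at a time we call $t_1$. Since $\dot v=G(u)$ is bounded below by a positive constant on the path, $u_*$ is reached at a finite time $t_*$. In $C_R$ the dynamics are linear, and

$$
v(t)=\frac{G(u_*)}{\|D_R\|}\sinh\big(\|D_R\|(t-t_*)\big).\tag{7}
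$$

Thus $v$ is odd about $t_*$, and $u$ returns to $q$ at $t_2=2t_*-t_1$.

*Part 2.* The time $t_3$ exists because $\Omega$ is open and the speed is bounded by (F1). Since $v(t_2)>0$, the fork inequalities show that the motions from $q$ along $D_{Rab}$ and $D_{Rb}$ enter $C_{Rab}$ and $C_{Rb}$ respectively. So both solve (1).

*Part 3.* The parameters are recovered from $(X,z,w_0)$ by

$$
\beta=\frac{x_a^\top u_0}{x_a^\top D_{Rb}},\qquad \alpha=\frac{x_b^\top(u_0-\beta D_{Rb})}{x_b^\top E},\qquad q=u_0-\alpha E-\beta D_{Rb},
$$

together with the equation $\|q-\gamma D_R\|^2=\|u_0\|^2-v_0^2$. The $\gamma$-derivative of its left side is $-2G(u_*)\ne0$. Hence all parameters extend continuously to nearby $(X,z,w_0)$, and the remaining conditions are open.

The time $t_1$ is the integral of $1/|v|$ over the first two segments, parametrized with velocity $-V$, and $t_2$ is then determined by (7). Both are continuous, and so are the curves $w^\pm$. Finally, as $\alpha,\beta,\gamma\to0$ the path shrinks to $q$ and $v_0\to0$. Then $t_2\le2t_*\le2|v_0|/\min G\to0$, where the minimum is over the path. ∎

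## Appendix B: Proofs Omitted from Section 5.1

### B.1 Proof of Lemma 5.2

By (F3) and Lemma 4.1, $w^j$ converges uniformly on $[0,t_2]$ to the NCF solution. For the same reasons, for large $j$ we have $u^j\in\Omega$ and $\dot v^j>0$ on $[0,t_3]$. Thus $v^j$ has a single zero $t^j_*\to t_*$, and the sign rules of Appendix A apply.

*Leaving the corner.* Fix an interval $[t',t'']$ in the interior of the sliding phase of the NCF solution. On $[0,t'']$, both $|v^j|$ and $\xi_b^j$ are bounded below by a positive constant, while $\xi^j_a(t')\to0$. By (A2), $\xi_a^j$ vanishes before $t''$. It stays zero until the first zero $t_1^j$ of $\xi_b^j$, and $t^j_1\to t_1$. Therefore

$$
\xi_a^j(t_1^j)=\xi_b^j(t_1^j)=0,\qquad \nu^\top u^j(t_1^j)=0 .
$$

By (A1) and (A3), $u^j\in C_R$ on $(t_1^j,t_*^j]$.

*Returning.* Let $t_2^j$ be the first time after $t_*^j$ at which $u^j$ leaves $C_R$. Uniform convergence gives $\liminf t_2^j\ge t_2$. Near $t_2$, $v^j$ is bounded below by a positive constant, and $\xi_b^j(t_2)\to0$. By (i), $\xi_b^j$ crosses zero at a time $\tilde t^j\to t_2$ and is positive afterwards. Since $t^j_2\le\tilde t^j$, we get $t_2^j\to t_2$. Using $p^\top z=0$,

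$$
\nu^\top u^j(t_2^j)=\int_{t_1^j}^{t_2^j}v^j\,p^\top r^j\,dt=-\epsilon_j\int_{t_1^j}^{t_2^j}v^j\,p^\top e^j\,dt=\epsilon_j\big(M_j+o(1)\big).
$$

*Choosing the branch.* At $t_2^j$ we have $\max(\xi_a^j,\xi_b^j)=0$.

If $\nu^\top u^j(t_2^j)>0$, the definition of $\nu$ forces $\xi^j_a=0>\xi^j_b$. By (ii), $\xi_a^j$ becomes positive and stays positive. Thus $u^j\in C_{Ra}$ on $(t_2^j,\tilde t^j)$ and $u^j\in C_{Rab}$ on $(\tilde t^j,t_3]$.

If $\nu^\top u^j(t_2^j)<0$, then $\xi^j_b=0>\xi^j_a$. By (i) and (iii), $u^j\in C_{Rb}$ on $(t_2^j,t_3]$.

In either case the dynamics after $\tilde t^j$ are linear, their coefficients converge, and $w^j(\tilde t^j)\to(v(t_2),q)$. This gives convergence to $w^+$ or $w^-$ respectively. ∎

### B.2 Proof of Theorem 5.1

Take any $\delta_j\to0$ and any corresponding training solutions. By (3), the rescaled neuron $1$ satisfies the hypotheses of Lemma 5.2 with $\epsilon_j=\delta_j^2$, and $e^j_i\to c_i\sum_kh_i(\bar w_k)$ uniformly on $[0,t_2]$. Hence $M_j\to\sum_k\mu_k$. The sequence was arbitrary, so the claim on $[0,t_3]$ follows.

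If $Rab$ and $Rb$ are stable, each branch has a unique continuation beyond $t_3$. The last claim then follows from (F3) and (4). ∎

### B.3 Proof of Corollary 5.2.1

Use the inputs (6) with labels $(y_1,y_2,1,1)$, where $y_1>y_2$ are close to $1$. Halving $z$ does not change the set of echo initializations. For either loss, $(p_1,p_2)$ is a positive multiple of $(y_2,-y_1)$, because $p^\top z=0$ and $p_1>0$.

Take the corner with $x_1^\top q=x_2^\top q=1$. As $\alpha,\beta,\gamma\to0$, equation (2) gives $\frac{d}{dt}h_i\to G(q)>0$ uniformly on $(t_1,t_2)$ for $i=1,2$. By (5), for small parameters $\mu_1$ has the sign of $-(p_1c_1+p_2c_2)$. For square loss this is the sign of $y_1-y_2>0$. For logistic loss it is the sign of $-y_1y_2(y_1-y_2)<0$. By Lemma 4.1(3) these signs persist on an open set, and Theorem 5.1 applies. ∎

## Appendix C: Proofs Omitted from Section 5.2

### C.1 Proof of Theorem 5.3

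Number the gates $l=m+1,\dots,m+N$, and write them as

$$
g_l=\mathbf 1\Big\{\theta_l+\sum_{k<l}B_{lk}g_k>0\Big\},\qquad g_{m+N}=F(g_1,\dots,g_m).
$$

After slightly lowering the $\theta_l$, we may assume that none of these affine forms vanishes at a Boolean point.

*The data.* For each gate $l$, take a copy of (6) with indices $1_l,2_l,a_l,b_l$. Place the copies in mutually orthogonal subspaces of $\mathbb R^{4N}$. Let $S_0$ contain all indices except the $a_l$, and let $R_l=S_0\setminus\{b_l\}$.

By the table in Section 5.1.2, $(R_l,a_l,b_l)$ is a fork. Its vector $p^l$ has entries $\frac12$ at $1_l$, $-\frac12$ at $2_l$, and zero elsewhere. The sets $S_0$ and $S_0a_l$ are stable, and

$$
\|D_{S_0a_l}\|^2-\|D_{S_0}\|^2=1-2\kappa>0.\tag{8}
$$

The inputs form a basis, so we may specify each $u$ by its preactivations.

*A provisional initialization.* For $k\le m$, take $v_k=1$, with preactivations $1$ on $S_0$ and $-1$ elsewhere. For a gate $l$, take an echo initialization whose corner has preactivations $0$ at $a_l,b_l$, $1$ on $R_l$, and $-1$ elsewhere. By Lemma 4.1(3), choosing these in decreasing order of $l$, we can arrange

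$$
t_2^{m+1}<\dots<t_2^{m+N}.
$$

For a gate $k$, let $v_k^1$ and $v_k^0$ be the output weights along $w^+$ and $w^-$, continued for all time. For $k\le m$, let $v_k^1$ be the output weight of its NCF solution and let $v_k^0\equiv0$. For $k\le l$, put

$$
I_{lk}^g=\int_{t_1^l}^{t_2^l}\omega_l\,\dot v_k^g\,dt .
$$

The number $I_{ll}$ is positive and does not depend on $g$. For $k<l$ we claim that $I^1_{lk}>I^0_{lk}$. If $k\le m$, this holds because $\dot v_k^1=G>0$. If $k$ is a gate, the two curves agree until $t_2^k<t_2^l$. Afterwards they solve $\ddot v=\|D\|^2v$ from the same positive $v$ and $\dot v$, so (8) gives $\dot v_k^1>\dot v_k^0$.

*Setting the votes.* Add to $u_k$ the vector whose preactivations are $A_{lk}$ at $1_l$, $-A_{lk}$ at $2_l$, and $0$ at $a_l,b_l$, for every gate $l$. Along all the curves above, the preactivations at $1_l$ and $2_l$ are bounded below by a positive constant. For small $A_{lk}$, the translation therefore changes neither the activation patterns nor $G$. It simply translates the curves, preserving the echo property, the output weights and all the times.

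On $[t_1^l,t_2^l]$ we now have

$$
(p^l)^\top h(\bar w_k)=A_{lk}\,\bar v_k .
$$

Indeed, within block $l$, neuron $l$ has pattern $R$ during this interval, and every other neuron has pattern $Rb$ at all times. In both rows of the table the first two entries are equal, so $\xi_{1_l}-\xi_{2_l}$ stays equal to $2A_{lk}$.

Set $A_{lk}=0$ for $k>l$. If the earlier neurons follow the curves indexed by their bits $g_k$, then by (5) the total vote on gate $l$ is

$$
-A_{ll}I_{ll}-\sum_{k<l}A_{lk}I_{lk}^{g_k}.
$$

For a small $\epsilon>0$, choose $A_{lk}=-\epsilon B_{lk}/(I^1_{lk}-I^0_{lk})$ for $k<l$. Then choose $A_{ll}$ so that the constant term is $\epsilon\theta_l$. All offsets are $O(\epsilon)$, and the total vote equals $\epsilon(\theta_l+\sum_{k<l}B_{lk}g_k)$.

*Openness and induction.* By Lemma 4.1(3), the signs of these finitely many votes persist in a product neighborhood of the data and the initializations. So do the order of the return times and the stability of $S_0$ and $S_0a_l$.

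Fix a point of this neighborhood. The input neurons that are present follow their unique NCF solutions. Suppose each gate $k<l$ follows the branch indexed by $g_k$ on all bounded intervals. Each gate $k\ge l$ has a unique NCF solution on $[0,t_2^l]$. Theorem 5.1 then shows that gate $l$ follows the branch indexed by $g_l$. By induction, the last neuron aligns with $\hat w^{(0)}=\hat w_{S_0}$ or $\hat w^{(1)}=\hat w_{S_0a_{m+N}}$, according to $F(g)$.

*Uniqueness.* Fix $T$ and let $\delta$ be small. In every training solution, each input neuron stays in $C_{S_0}$ on $[0,T]$. Each gate goes through the stages listed in Lemma 5.2 and then stays in its last cone until $T$. Each stage ends at a hitting time, and the next stage is determined by the state at that time.

Suppose two training solutions agree on $[0,t]$ with $t<T$. Immediately after $t$, each neuron is in the same stage in both. With the stages fixed, (1) is an ordinary differential equation for the whole network with a locally Lipschitz right side. The solutions therefore agree beyond $t$, and hence on $[0,T]$. ∎

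### C.2 Proof of Theorem 5.4

*The initialization.* Start from the dataset (6). Give neuron $1$ an echo initialization with $t_2<1/2$ and $x_1^\top q>x_2^\top q$. In $C_R$, the difference $\xi_1-\xi_2$ is constant along its NCF solution and $\dot v>0$. So (5) gives $\mu_1<0$.

For neuron $2$, take

$$
v_2=-2\Lambda,\qquad x_2^\top u_2=\Lambda,\qquad x_i^\top u_2=-2e^{10}\Lambda\quad(i\ne2).
$$

On $[0,t_2]$ its NCF solution lies in $C_{\{2\}}$, with $x_2^\top u_2=\Lambda(\cosh t-2\sinh t)$. Since $p_2=-\frac12$ and $\frac{d}{dt}h_2=v_2^2+(x_2^\top u_2)^2$, the vote $\mu_2$ is a positive constant times $\Lambda^2$. Choose $\Lambda$ so that $\mu_1+\mu_2>0$.

These signs persist in a neighborhood of the data and the initialization. We shrink the neighborhood so that

$$
\|K-I\|\le0.01,\qquad|y_i-1|\le0.01,\qquad x_a^\top D_{Rb}\le-\tfrac13\|K_{Rb,a}\|.\tag{9}
$$

At (6), the last inequality reads $-\kappa\le-\sqrt5\kappa/3$ and is strict.

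Let $S=Rb$ in case 1 and $S=Rab$ in case 2. From now on all weights are unscaled, and $\xi$ denotes the preactivations of neuron $1$. By Theorem 5.1, $v_1(t_3)>0$ and $u_1(t_3)\in C_S$ for small $\delta$. Also $r=y-f$ is positive on $[0,t_3]$, and $\|r\|\le2.1$ at all times by (2).

Let $T$ be the first time at which one of the following fails:

- in case 2, $x_i^\top u_2<0$ for all $i\ne2$;
- for $t\ge t_3$, $v_1>0$ and $u_1\in C_S$.

We show that $T=\infty$. On $[t_3,T)$, equations (2) and (9) give

$$
\frac{d}{dt}\|r_S\|\le-0.99\,v_1^2\,\|r_S\|.\tag{10}
$$

*Neuron 2 stays small (case 2).* Before $T$, $u_2$ moves only along $x_2$. The preactivation $\chi=x_2^\top u_2$ is nonnegative, since it cannot move while negative. The quantity $K_{22}v_2^2-\chi^2$ is a positive constant, so $v_2<0$. For $\rho=|v_2|+\chi$, equation (1) gives

$$
\dot\rho\le2\max(-r_2,0)\,\rho .
$$

The output of neuron $2$ is nonpositive, so $r_2<0$ requires $v_1\xi_2>y_2$. By (F1), this forces $v_1^2\ge1/2$ for small $\delta$. Hence, by (10),

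$$
\int_0^T\max(-r_2,0)\,dt\le\int_{[t_3,T)}2v_1^2\|r\|\,dt\le\frac{4.2}{0.99}<5 .
$$

Thus $\rho\le e^{10}\rho(0)\le4e^{10}\Lambda\delta$, and $\|w_2\|=O(\delta)$ before $T$. By (9), the other preactivations of neuron $2$ change by less than $e^{10}\Lambda\delta$. They therefore cannot reach zero.

*Neuron 1 stays active on $S$.* For $i\in S$ we have $r_i\ge y_i-v_1\xi_i$. If $v_1\le1/2$, these residuals are positive by (F1), so $\dot v_1>0$. Therefore

$$
v_1\ge\min(v_1(t_3),1/2)\quad\text{on }[t_3,T).\tag{11}
$$

Moreover, $\dot\xi_i=v_1(K_{SS}r_S)_i\ge v_1(y_i-v_1\xi_i-0.021)$. This is positive as $\xi_i$ approaches zero, so $\xi_i$ cannot reach zero.

*Neuron 1 stays inactive on $a$ (case 1).* We have $\dot\xi_a=v_1K_{aS}r_S$ and $\dot\xi_S=v_1K_{SS}r_S$. Hence $\xi_a-K_{aS}K_{SS}^{-1}\xi_S$ is constant on $[t_3,T)$, and this constant is $O(\delta)$.

Next, $v_1\|\xi_S\|=\|y_S-r_S\|\le4.2$. Since $u_1$ moves in the span of $\{x_i:i\in S\}$, we also have $v_1\le\|u_1\|\le1.01\|\xi_S\|+O(\delta)$. So $v_1$ is bounded independently of $\delta$.

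Suppose $\xi_a(T)=0$ at a finite $T$. At that time,

$$
|v_1K_{aS}\xi_S|\le4.2\,\|K_{aS}\|\,\|I-K_{SS}^{-1}\|+O(\delta)\le0.05\|K_{aS}\|+O(\delta).
$$

By (9), $K_{aS}r_S=x_a^\top D_{Rb}-v_1K_{aS}\xi_S<0$ for small $\delta$. Then $\xi_a$ is negative and decreasing just before $T$, a contradiction.

We conclude that $T=\infty$. By (10) and (11), $r_S\to0$. In case 1, $r_a=y_a$ for $t\ge t_3$, so $L\to y_a^2/2$. In case 2, $S$ contains all four points, so $L\to0$. ∎

### C.3 Proof of Theorem 5.5

For both losses, $z$ is a positive multiple of $y$ and the $c_i$ equal a common positive constant. These factors affect only the time scale and the magnitude of the votes, so we take $z=y$ and $c_i=1$. By the symmetry $(y,v)\mapsto(-y,-v)$, we may assume that $P=\{i:y_i=1\}$ has $m\ge n/2$ elements.

**Step 1: there is a fork.** Put $W=(K-dI)/\sqrt d$. We use the following theorem of Jiang & Li (2015) and Bubeck et al. (2016). If $d/n^3\to\infty$, the total variation distance tends to zero between $W$ and a symmetric matrix with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. In this step we may therefore treat $W$ as that matrix. With probability tending to one, $\|W\|\le3\sqrt n$.

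For $i\in P$, let $\rho_i=\sum_{j\in P\setminus\{i\}}W_{ij}$. We claim that, with probability tending to one, there are distinct $a,b\in P$ with

$$
-2\le\rho_a\le-1,\qquad W_{ab}<-2,\qquad\rho_b>0.\tag{12}
$$

Comparing covariances, $(\rho_i)$ has the law of $(\sqrt{m-2}\,Z_i+Z_0)$ for independent standard normals $Z_i$. Given $Z_0$ with $|Z_0|\le\sqrt m$, the events $\rho_i\in[-2,-1]$ are independent, and each has probability at least a constant times $m^{-1/2}$. So a suitable $a$ exists with probability tending to one.

Now fix any $a\in P$. The vector $(\rho_b-W_{ab})_{b\ne a}$ is independent of row $a$ and has the law of $(\sqrt{m-3}\,Z_b+Z_0)$. Given $Z_0$ with $|Z_0|\le\sqrt m$, the events

$$
\{-3<W_{ab}<-2,\ \ \rho_b-W_{ab}>3\}
$$

are independent, with probabilities bounded below by a positive constant. The probability that none occurs is therefore exponentially small in $m$. A union bound over $a$ proves the claim.

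Let $R=P\setminus\{a,b\}$. By (12),

$$
\begin{aligned}
x_a^\top D_{Rb}&=\sqrt d\,\rho_a\le-\sqrt d,& x_a^\top D_R&=\sqrt d\,(\rho_a-W_{ab})>0,\\
x_b^\top D_{Ra}&=\sqrt d\,\rho_b>0,& x_b^\top D_R&=\sqrt d\,(\rho_b-W_{ab})>0.
\end{aligned}
$$

For every $s\in[0,1]^n$ and large $n$, we also have

$$
\Big|x_i^\top\sum_jy_js_jx_j-d\,y_is_i\Big|\le3n\sqrt d\le d/2.\tag{13}
$$

This gives the remaining four fork inequalities. Since $K\succeq(d/2)I$, the inputs are linearly independent. Any preactivations that are positive on $R$, zero at $a,b$ and negative outside $P$ define a corner.

**Step 2: the branches have different limits.** Let $S$ be $Rb$ or $Rab$, and consider any NCF solution starting in $C_S$ with $v>0$. By (13), no $\xi_j$ with $j\notin P$ can become positive while $v>0$. As long as the signs on $P$ are unchanged, $G>0$ and $v$ increases.

At a.e. such time, let $Z=\{j\notin P:\xi_j=0\}$. By (F2), $V$ is orthogonal to $x_j$ for all $j\in Z$, and $V-D_S$ lies in their span. Hence $V=D_S-X_ZK_{ZZ}^{-1}K_{ZS}\mathbf 1$, and for large $n$,

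$$
|x_a^\top(V-D_S)|\le3\sqrt{nd}\cdot\frac2d\cdot3n\sqrt d=18n^{3/2}\le\frac{\sqrt d}2 .
$$

So $x_a^\top V\le-\sqrt d/2$ if $S=Rb$. For either choice of $S$, (13) gives $x_i^\top V\ge d/2$ for $i\in S$. The signs on $P$ therefore never change.

In the time variable $\tau=\int v\,dt$, the curve $u$ is a gradient ascent trajectory of the concave function $D_S^\top u-\sum_{j\notin P}\sigma(x_j^\top u)$. The distance between two such trajectories is nonincreasing, so $u(\tau)$ is unique. Then (F1) determines $v$ and the time change. Each branch $w^\pm$ thus has a unique continuation.

Lemma 5.3 of Kumar & Haupt (2024) states that an NCF gradient flow either tends to zero or converges in direction to a non-negative KKT point. Here $v$ increases, so the second alternative holds and $\tau\to\infty$. Along $w^\pm$ we have $\|w\|=O(1+\tau)$ and $\pm\xi_a\ge\tau\sqrt d/2$. The two limits therefore have preactivations of strictly opposite signs at $a$, and are distinct.

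**Step 3: the mean vote is nonzero.** For a neuron with no zero preactivation, put $\phi(w)=p^\top\Theta y$, with $\Theta$ as in (2). Its mean under the initialization is $\bar\phi=p^\top\bar\Theta y$. We show that $\bar\phi\ne0$ almost surely, for each of the finitely many pairs $(a,b)$.

Replace $\nu$ by $\tilde\nu=(x_b^\top D_R)x_a-(x_a^\top D_R)x_b$, which is a positive multiple of $\nu$ at a fork, and define $\tilde p$ accordingly. Fix $j\in R$ and replace $x_j$ by $tx_j$, with $t>0$. Then $\tilde p_j$ becomes $t\psi$, where

$$
\psi=(x_b^\top D_{R\setminus\{j\}})(x_a^\top x_j)-(x_a^\top D_{R\setminus\{j\}})(x_b^\top x_j).
$$

For $|R|\ge2$ this is a nonzero polynomial in the inputs, so $\psi\ne0$ almost surely. Every other $\tilde p_i$ is affine in $t$. The entry $\bar\Theta_{jj}>0$ is multiplied by $t^2$, the other entries of row and column $j$ are multiplied by $t$, and the rest of $\bar\Theta$ is unchanged.

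Thus $\tilde p^\top\bar\Theta y$ is a cubic in $t$ with leading coefficient $\psi\,\bar\Theta_{jj}\ne0$. The norm of $x_j$ has a density and is independent of its direction and of the other inputs. Hence $\bar\phi\ne0$ almost surely, and in particular $p\ne0$.

**Step 4: the network overrules a positive fraction of neurons.** Fix a dataset satisfying Steps 1–3. We treat $\bar\phi>0$; the other case is the same with the signs reversed.

By (F1), any NCF solution from $w$ satisfies $\|w(t)-w\|\le Ct\|w\|$ for $t\le1$. Within each cone $C_S$, $\phi$ is a quadratic form. After enlarging $C$, for $\eta\le1$ and a.e. $t\le\eta$ we therefore have

$$
\Big|\frac{d}{dt}p^\top h(w(t))-\phi(w)\Big|\le\Delta_\eta(w):=C\|w\|^2\Big(\eta+\mathbf 1\big\{\min_i|x_i^\top u|\le C\eta\|w\|\big\}\Big).\tag{14}
$$

By dominated convergence, we can fix $\eta$ with $\mathbb E\Delta_\eta<\bar\phi/2$.

Since $p\ne0$ and $\sum_{i\in R}p_i=p^\top y=0$, the vector $p$ has entries of both signs. So there is a corner $q$ with $p^\top X^\top q<0$. For echo initializations at $q$, as $\alpha,\beta,\gamma\to0$, $\phi$ converges uniformly on $(t_1,t_2)$ to $(p^\top X^\top q)\,G(q)<0$. By (5) and Lemma 4.1(3), there is a nonempty open set $U$ of echo initializations with $t_2<\eta$ and a positive self-vote. Trained alone, every neuron in $U$ follows $w^+$.

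Let $c_0$ be half the Gaussian measure of $U$. By the law of large numbers, with probability tending to one at least $c_0H$ neurons start in $U$, and the unscaled initializations $w_{k,0}$ satisfy

$$
\sum_{k=1}^H\big(\phi(w_{k,0})-\Delta_\eta(w_{k,0})\big)>0 .
$$

Fix such an initialization and a neuron in $U$. Take any sequence of training solutions with $\delta_j\to0$. By (F3), along a subsequence all rescaled neurons converge to NCF solutions $\bar w_k$. By (3), integration by parts and (14),

$$
M_j\to-\int_{t_1}^{t_2}\omega\sum_k\frac{d}{dt}p^\top h(\bar w_k)\,dt<0 .
$$

Lemma 5.2 gives convergence to $w^-$ along this subsequence. The original sequence was arbitrary, so in the network the neuron follows $w^-$. By Step 2 and (F3), it aligns with different KKT points in the two situations. ∎

## Appendix D: Proofs Omitted from Section 5.3

### D.1 Proof of Theorem 5.6

Near $\bar w_n$, the output of the large neurons is a polynomial, and the gradient of $L(\cdot,0)$ vanishes at $\bar w_n$. Together with (F1), this bounds the speed of the whole network by a constant times its distance from $(\bar w_n,0)$. By Grönwall's inequality, that distance is $O(\delta)$ on every bounded time interval. The small neurons thus contribute $O(\delta^2)$ to the output.

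For $\zeta(t)=(w_n(t)-\bar w_n)/\delta$, Taylor expansion gives $\dot\zeta=-Q\zeta+O(\delta)$. Therefore

$$
r(t)=z-\delta\big(Je^{-Qt}\zeta_n+O(\delta)\big).
$$

Lemma 5.2 with $\epsilon_j=\delta_j$ gives $M_j\to\mu(\zeta_n)$, which proves the selection rule.

For the example, take a dataset close to (6). Choose one large neuron with $\bar u\in C_{\{2\}}$ and $\bar v\,x_2^\top\bar u=y_2$. It fits the only input on which it is active, so $(\bar w_n,0)$ is stationary, with residual $z=(y_1,0,y_a,y_b)$. By the last column of the table and continuity, $(R,a,b)$ is a fork, the sets $Rb$ and $Rab$ are stable, and $p_2<0$. The point is a saddle, since a small neuron in the direction $\hat w_{Rb}$ lowers the loss.

Put $\mathbf g=(x_2^\top\bar u,\ \bar v x_2)\neq0$. The only nonzero row of $J$ is row $2$, which equals $\mathbf g^\top$, and $Q=\mathbf g\mathbf g^\top$. Hence

$$
\mu(\zeta_n)=-p_2\,(\mathbf g^\top\zeta_n)\int_{t_1}^{t_2}v(t)\,e^{-\|\mathbf g\|^2t}\,dt .
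$$

The function $v$ is odd about $t_*$ and negative before it, while the exponential is strictly decreasing. So the integral is negative, and $\mu(\zeta_n)$ has the sign of $-\mathbf g^\top\zeta_n$. By (F3) and (4), the small neuron aligns with $\hat w_{Rab}$ when $\mathbf g^\top\zeta_n<0$, and with $\hat w_{Rb}$ when $\mathbf g^\top\zeta_n>0$. ∎
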